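# Multi-shift splitting iteration for generalized absolute value equations with nonsymmetric M-matrices: polylogarithmically many shifted solves suffice

Claude

*Autonomous unpublished manuscript*

**Abstract**
We study generalized absolute value equations (GAVEs) built from a nonsingular M-matrix $M$ and nonnegative diagonal matrices. They include the linear complementarity problem with matrix $M$ and the equation $(M+I)x-|x|=b$. Suppose that $\|M\|_\infty,\|M^{-1}\|_\infty\le\kappa$. We prove that, in exact arithmetic, error $\varepsilon\|b\|_\infty$ is reached with $\operatorname{polylog}(\kappa/\varepsilon)$ products with $M$, solves with $\alpha I+M$ for scalars $\alpha$ fixed in advance, and componentwise vector operations. No symmetry is assumed, and the count does not depend on the dimension. The result extends to $H_+$-matrices if the same operations are available for the comparison matrix. For M-matrices with row sums at least one, a single shift gives the bound $\kappa^{1/3}\operatorname{polylog}(\kappa/\varepsilon)$. In contrast, for symmetric positive definite matrices with spectrum in $[1,\kappa]$ and $\varepsilon\le\kappa^{-4}$, every deterministic method needs on the order of $\sqrt\kappa\log(1/\varepsilon)$ products and shifted solves in the worst case.

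**Keywords** Generalized absolute value equation · Shift-splitting · M-matrix · Linear complementarity problem · Iteration complexity

**Mathematics Subject Classification** 65F10 · 65H10 · 65Y20 · 90C33

## 1 Introduction

Given $A,B\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$, the generalized absolute value equation (GAVE) of Rohn [1] asks for a vector $x$ with

$$Ax-B|x|=b. \tag{1}$$

The case $B=I$ is the absolute value equation (AVE) [2]. The case $A=M+I$, $B=M-I$ is equivalent to the linear complementarity problem (LCP) with matrix $M$ [3, 4].

Many iterations for (1) solve linear systems with one matrix only, so that a factorization or a fast transform can be reused. Examples are the Picard [5], SOR-like [6] and fixed point iteration (FPI) [7] methods. Li, Li and Dou [8] combined the last of these with the shift-splitting of [9]. In residual form, their FPI-SS method is

$$\begin{cases}x^{(k+1)}=x^{(k)}+2(\alpha I+A)^{-1}\big(By^{(k)}+b-Ax^{(k)}\big),\\ y^{(k+1)}=(1-\omega)y^{(k)}+\omega|x^{(k+1)}|.\end{cases} \tag{2}$$

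They observed that a tuned shift reduces the iteration count on two families of LCPs with M-matrices, one of them nonsymmetric, and they left the choice of parameters open. This raises a broader question: how much can scalar shifts achieve at all?

The available guarantees deteriorate polynomially with the conditioning. The factor in [8, Theorem 1] is at least $\|A^{-1}B\|_2$, which for an LCP is at least $1-2/(1+\rho(M))$. For the SOR-like and FPI methods on the AVE, optimizing the bounds of [10] returns the Picard method. For positive definite symmetric LCPs with condition number $\kappa$, the modulus method with its best shift has factor $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ [11]. Geometric sequences of shifts give logarithmic counts in alternating direction methods, but that theory needs commuting matrices [12], and $M$ need not commute with the sign pattern of $x$.

In this paper we answer the question, up to logarithmic factors, for the GAVEs with

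$$A-B=MD_++E_+,\qquad A+B=MD_-+E_-, \tag{3}$$

where $M$ is a nonsingular M-matrix and $D_\pm,E_\pm$ are given nonnegative diagonal matrices with $D_\pm+E_\pm\ge I$. The LCP has $D_+=E_-=0$ and $D_-=E_+=2I$. The AVE with $A=M+I$ has $D_\pm=I$, $E_+=0$ and $E_-=2I$. By a *call* we mean a product $Mf$ or a solve $(\alpha I+M)^{-1}f$ with a scalar $\alpha\ge0$.

Our main result (Theorem 2) is that $O(\ell^7\log^2\ell)$ calls suffice, where $\ell=\log_2(\kappa/\varepsilon)$ and $\kappa$ bounds $\|M\|_\infty$ and $\|M^{-1}\|_\infty$. The method uses neither $M^{\mathrm T}$ nor inner products. Its core is Theorem 1, which solves systems with $M+V$, for an arbitrary nonnegative diagonal $V$, by scalar shifts of the nonsymmetric matrix $M$. Theorem 3 shows that no deterministic method achieves such a bound for general positive definite matrices. These are complexity results in exact arithmetic, and the constants in the upper bounds are large.

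Other fast methods use stronger access to $M$. For symmetric M-matrices, Vladu's interior point method [13] takes $\widetilde O(n^{1/3})$ steps, each a solve with a new diagonal modification of $M$. The nearly linear time algorithms for Laplacian LCPs [14] and for M-matrix linear systems [15] are randomized and work on the entries of the matrix. We claim no gain over them for explicitly given sparse matrices. For dense Toeplitz-type problems such as those in Section 4, however, our bound is nearly linear in $n$, although $M$ may have $n^2$ nonzero entries.

The closest construction known to us is the preconditioner of Ng and Pan [16], which combines shifted circulant matrices with diagonal weights obtained by interpolating $V$. Our weights come instead from the vectors $(\alpha I+M+V)^{-1}\mathbf 1$, which are shifted versions of the landscape function of Filoche and Mayboroda [17]. We also borrow cutoff functions from overlapping Schwarz methods [18], the supersolution approach to Hardy inequalities (see [19]), and continuation in the shift from [15]. The outer iteration combines Chen–Mangasarian smoothing [20] with a maximum-norm analysis of Newton's method in the spirit of [21].

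We use the following notation. The symbol $\|\cdot\|$ denotes the maximum norm and its induced matrix norm, and $\mathbf 1$ is the vector of ones. Products, quotients, functions and inequalities of vectors are componentwise, and a scalar in a vector expression stands for that multiple of $\mathbf 1$. For a vector $v$ we abbreviate $M+\operatorname{diag}(v)$ to $M+v$. We put $x_+=\max(x,0)$ and $x_-=\min(x,0)$, and $\mathbf 1_\Omega$ is the indicator vector of an index set $\Omega$. The *cost* of an algorithm is its number of calls plus its number of componentwise vector operations (arithmetic, comparison, exponential and logarithm). All constants in $O(\cdot)$ are absolute.

Section 2 describes the method, and Section 3 contains the analysis and the lower bound. Section 4 gives two examples, and Section 5 concludes.

## 2 The multi-shift splitting (MSS) method

Call $M$ *normalized* if its off-diagonal entries are nonpositive and $m:=M\mathbf 1\ge\mathbf 1$. We describe the method for such matrices. The proof of Theorem 2 reduces the general case to this one. With $w_{ik}=-M_{ik}\ge0$ for $k\ne i$, define

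$$(Lg)_i=\sum_{k\ne i}w_{ik}(g_i-g_k),\qquad \Gamma(g)_i=\sum_{k\ne i}w_{ik}(g_i-g_k)^2 .$$

Then $M=L+m$, and expanding the squares gives

$$2g\,Mg=M(g^2)+\Gamma(g)+mg^2. \tag{4}$$

In particular, $\Gamma(g)$ can be computed from products with $M$.

For matrices $N$ and $Z$, let $\mathcal R_k(N,Z)f$ denote the result of $k$ steps of $g\leftarrow g+Z(f-Ng)$ started at $g=0$. Thus

$$I-N\mathcal R_k(N,Z)=(I-NZ)^k. \tag{5}$$

We begin with the linear system $Hg=f$, where $H=M+v$ and $v\ge0$. Choose an integer $J\ge1$ with $\|H\|\le2^J+1$, and take the shifts

$$\alpha_j=2^j-1,\qquad j=1,\dots,J.$$

Vectors $u_1,\dots,u_J$ are called *profiles* of $H$ if

$$1-2^{-J-2}\le(H+\alpha_j)u_j\le1,\qquad j=1,\dots,J. \tag{6}$$

Fix a $C^1$ piecewise quadratic function $F:\mathbb R\to[0,1]$ that equals $1$ on $[\frac15,\frac45]$, vanishes outside $(\frac1{10},\frac9{10})$, and satisfies $|F'|\le20$ and $|F''|\le400$. Two parabolic arcs on each side achieve this.

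**Algorithm 1** (The MSS method for $Hg=f$). Let profiles $u_j$ and a tolerance $\delta\in(0,1)$ be given. Put $\beta=4\cdot10^4$, $K=50\beta J$ and $\omega=1/(1+4K)$.

1. For $j=1,\dots,J$ compute
$$s_j=\alpha_ju_j,\qquad \chi_j=F(s_j),\qquad q_j=\alpha_j(1-s_j)+(m+v)s_j+\Gamma(s_j).$$
Let $\Omega_j=\{i:\frac1{10}<(s_j)_i<\frac9{10}\}$. Let $\mathcal I_j$ be the set of those $i$ for which $j$ is the first index with $(s_j)_i\ge\frac15$.
2. Put $\hat v=\beta\sum_jq_j$. Let $v_j$ equal $\hat v$ on $\Omega_j$ and $2\alpha_j+\beta q_j$ elsewhere.
3. Define the following linear maps, which are applied but never formed:
$$\begin{aligned}Z_j&=\mathcal R_{k_1}\big(M+v_j,\ \omega(\alpha_jI+M)^{-1}\big),& k_1&=\lceil 2\omega^{-1}\ln(8J)\rceil,\\ Yr&=\textstyle\sum_j\chi_j\,Z_j(\mathbf 1_{\mathcal I_j}r),\\ \widehat Z&=\mathcal R_{k_2}(M+\hat v,\,Y),& k_2&=\lceil\log_2(8/\omega)\rceil .\end{aligned}$$
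4. Return $g=\mathcal R_{k_3}(H,\widehat Z)f$, where $k_3=\lceil2\omega^{-1}\ln(2^JK/\delta)\rceil$.

The profiles are computed by the same method, starting from the largest shift. Put $M^{[k]}=2^{-k}(M+\alpha_k)$ and $H^{[k]}=2^{-k}(H+\alpha_k)$. Then $M^{[k]}$ is normalized, $\|H^{[k]}\|\le2^{J-k}+1$, and

$$M^{[k]}+\alpha_i=2^{-k}(M+\alpha_{k+i}),\qquad H^{[k]}+\alpha_i=2^{-k}(H+\alpha_{k+i}). \tag{7}$$

**Algorithm 2** (Computation of the profiles). Let $\delta_0=2^{-J-3}$. For $k=J,J-1,\dots,1$, solve $H^{[k]}y=(1-\delta_0)\mathbf 1$ approximately as follows, and put $u_k=2^{-k}y$.

- If $k=J$, apply $\mathcal R_{J+3}(H^{[J]},I/2)$.
- If $k<J$, apply Algorithm 1 with $M^{[k]},2^{-k}v,J-k$ in place of $M,v,J$, with profiles $2^ku_{k+1},\dots,2^ku_J$ and tolerance $\delta_0$.

We now turn to the GAVE. Under (3), equation (1) reads

$$M(D_+x_++D_-x_-)+E_+x_++E_-x_-=b. \tag{8}$$

For a large number $\lambda$, replace $D_\pm$ by $\widetilde D_\pm=D_\pm+E_\pm/\lambda$ and substitute $z=\widetilde D_+x_++\widetilde D_-x_-$. This gives

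$$Mz+a_+z_++a_-z_-=b,\qquad a_\pm=E_\pm\widetilde D_\pm^{-1}\mathbf 1,\qquad 0\le a_\pm\le\lambda. \tag{9}$$

With $\sigma=\ln(100\lambda)$ and $S(t)=\ln(1+e^{t-\sigma})$, we smooth the nonlinear term to

$$\phi_\tau(z)=\tau a_+S(z/\tau)-\tau a_-S(-z/\tau),\qquad\tau>0 .$$

**Algorithm 3** (The MSS method for the GAVE). Let $\kappa\ge2$ with $\|M\|\le\kappa$, and let $0<\varepsilon\le\frac12$. By positive homogeneity, assume $\|b\|=1$. Put $\lambda=2(\kappa+2)^3/\varepsilon$, $J=\lceil\log_2(3\lambda)\rceil$, $z=0$ and $\tau=10$. While $\tau>\varepsilon/(4\lambda\sigma)$, repeat:

1. Put $v=\phi_\tau'(z)$ and $f=b-Mz-\phi_\tau(z)$.
2. Solve $(M+v)g=f$ by Algorithms 2 and 1 with tolerance $\delta=1/(25\lambda)$.
3. Replace $z$ by $z+g$ and $\tau$ by $(1-\frac1{10\sigma})\tau$.

Return $x=\widetilde D_+^{-1}z_++\widetilde D_-^{-1}z_-$.

**Remark 1** The innermost iteration $Z_j$ has the same form as the first line of (2). The new feature is that each component of the residual is sent to its own shift. If $-H$ is viewed as the generator of a killed Markov chain, then $(s_j)_i$ is nearly the probability of surviving an exponential time of rate $\alpha_j$ from state $i$. Component $i$ is assigned a shift at which this probability is close to neither $0$ nor $1$. The diagonal $\hat v$ is large enough to absorb the errors caused by the cutoffs $\chi_j$, including those due to nonsymmetry. It is also small enough for $M+\hat v$ to precondition $H$.

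## 3 Convergence of the MSS method

We need several lemmas. Through Theorem 1, $M$ is normalized. For $v\ge0$, the standard theory of M-matrices [12] gives

$$0\le(M+v)^{-1}\le M^{-1},\qquad (M+v)^{-1}(1+v)\le(M+v)^{-1}(m+v)=\mathbf 1. \tag{10}$$

**Lemma 1** *Let $g,\chi,\psi\in\mathbb R^n$ with $\psi>0$, and let $N=M+a$ for a vector $a$. Then*

$$|M(\chi g)-\chi\,Mg|\le|g|\,|L\chi|+\sqrt{\Gamma(\chi)\Gamma(g)}, \tag{11}$$

$$2(g/\psi)\,Ng\ge N(g^2/\psi)+(g/\psi)^2N\psi. \tag{12}$$

*Proof* The $i$th entry of $M(\chi g)-\chi Mg$ is

$$\sum_kw_{ik}(\chi_i-\chi_k)g_k=g_i(L\chi)_i-\sum_kw_{ik}(\chi_i-\chi_k)(g_i-g_k),$$

so (11) follows from the Cauchy–Schwarz inequality. In (12), the $i$th entry of the left side minus the right side is $\sum_kw_{ik}\psi_k(g_i/\psi_i-g_k/\psi_k)^2\ge0$. ∎

**Lemma 2** *Let (6) hold. Then the quantities in Algorithm 1 have the following properties.*

1. *$0<s_j<1$, the sets $\mathcal I_j$ partition $\{1,\dots,n\}$, and $\frac15\le s_j\le\frac45$ on $\mathcal I_j$.*
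2. *$H^{-1}q_j\le4$ and $(M+\alpha_j)^{-1}q_j\le3$.*
3. *$|L\chi_j|\le200q_j$ and $\Gamma(\chi_j)\le400q_j$.*

*Proof* Let $\bar s_j=\alpha_j(H+\alpha_j)^{-1}\mathbf 1$. By (6), $\frac78\bar s_j\le s_j\le\bar s_j$. Since $1\le H\mathbf 1\le2^J+1$,

$$\frac{\alpha_j}{\alpha_j+2^J+1}\le\bar s_j\le\frac{\alpha_j}{\alpha_j+1}.$$

Hence $0<s_j<1$, $s_1\le\frac12$ and $s_J\ge\frac7{32}>\frac15$. Moreover, $\alpha_{j+1}\le3\alpha_j$ gives $\bar s_{j+1}\le3\bar s_j$, and so $s_{j+1}\le4s_j$. This proves part 1.

Now drop the index $j$ and put $G=(M+\alpha)^{-1}$. By (6),

$$Ms=\alpha(1-s)-vs-\xi,\qquad0\le\xi\le\tfrac14. \tag{13}$$

Together with (10), this yields

$$H^{-1}\big(\alpha(1-s)\big)\le s+\tfrac14,\qquad s+G(vs)=G(\alpha-\xi)\le1. \tag{14}$$

By (4) and (13), $\Gamma(s)+M(s^2)\le2\alpha s(1-s)-2vs^2$. Therefore

$$\Gamma(s)+H(s^2)\le2\alpha(1-s),\qquad\Gamma(s)+(M+\alpha)(s^2)\le\alpha(2s-s^2)\le\alpha.$$

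It follows that $H^{-1}\Gamma(s)\le2s+\frac12-s^2\le\frac32$ and $G\Gamma(s)\le1$. From (10) we also have $H^{-1}((m+v)s)\le1$ and $G(\alpha(1-s)+ms)\le1$. Adding these bounds to those in (14) proves part 2.

Finally, put $p=\alpha(1-s)+(m+v)s$, so that $p\ge1$ and $q=p+\Gamma(s)$. By (13), $|Ls|\le p+\xi\le2p$. Taylor's formula for $F$ gives

$$|L\chi|\le20|Ls|+200\,\Gamma(s)\le200q,$$

and $|F'|\le20$ gives $\Gamma(\chi)\le400\,\Gamma(s)\le400q$. ∎

The next lemma is the reason that scalar shifts suffice. However large $v$ is, each $v_j$ is a moderate perturbation of $M+\alpha_j$.

**Lemma 3** *Let (6) hold. Then $\hat v\ge2v$, $v_j\ge2\alpha_j$ and $v_j\ge\beta q_j$. All entries of $\hat v$ and $v_j$ lie in $[1,2^JK]$, and*

$$H^{-1}\hat v\le K,\qquad(M+\alpha_j)^{-1}v_j\le K. \tag{15}$$

*Proof* We have $q_j\ge v/5$ on $\mathcal I_j$, $q_j\ge\alpha_j/10$ on $\Omega_j$, and $1\le q_j\le3(2^J+1)$ everywhere. These facts give the entrywise bounds. By Lemma 2, $H^{-1}\hat v\le4\beta J\le K$.

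For the last inequality, put $G=(M+\alpha_j)^{-1}$, $h=\mathbf 1_{\Omega_j}\hat v$ and $\psi=(H+\alpha_j)^{-1}h$. Then $\psi\le H^{-1}\hat v\le4\beta J$, so the vector $y=40\beta Js_j-\psi$ is nonnegative on $\Omega_j$. Outside $\Omega_j$ we have $(H+\alpha_j)y\ge0$ by (6). If $y$ had a negative minimum at an index $i$, then $i\notin\Omega_j$ and

$$((H+\alpha_j)y)_i\le(m_i+v_i+\alpha_j)y_i<0,$$

where $v_i$ is the $i$th entry of $v$. This is a contradiction, so $\psi\le40\beta Js_j$ everywhere. By (14),

$$Gh=\psi+G(v\psi)\le40\beta J\big(s_j+G(vs_j)\big)\le40\beta J.$$

Thus $Gv_j\le Gh+G(2\alpha_j+\beta q_j)\le40\beta J+2+3\beta\le K$. ∎

Since $M$ is not symmetric, we work with a family of norms. Call a vector $\pi>0$ *admissible* if $\pi^{\mathrm T}M\ge0$. For such a $\pi$ and a vector $c>0$, put

$$\|r\|_c=\big(\pi^{\mathrm T}(r^2/c)\big)^{1/2},$$

and use the same symbol for the induced matrix norm. The algorithms do not involve $\pi$, so we may vary it. This is what removes the dimension from the estimates.

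**Lemma 4** *If $\|X\|_c\le\eta$ for every admissible $\pi$, then*

$$\|X\|\le\eta\,\Big(\|M\|\,\frac{\max_ic_i}{\min_ic_i}\Big)^{1/2}.$$

*Proof* Let $r=Xf$. For every $y>0$, the vector $\pi=M^{-\mathrm T}y$ is admissible. Letting $y$ tend to each coordinate vector gives

$$M^{-1}(r^2/c)\le\eta^2M^{-1}(f^2/c)\le\eta^2\|f\|^2/\min_ic_i .$$

The $i$th entry on the left is at least $(M^{-1})_{ii}\,r_i^2/c_i$, and $(M^{-1})_{ii}\ge1/M_{ii}\ge1/\|M\|$. ∎

**Lemma 5** *Let $c>0$ and $0\le2a\le c$, and put $N=M+a$ and $N'=M+c$. Suppose that $N^{-1}c\le K$ for some number $K>0$, and let $\omega=1/(1+4K)$. Then, for every admissible $\pi$ and every $k\ge0$:*

1. *$\|(I-\omega N'N^{-1})^k\|_c\le2(1-\omega)^k$;*
2. *if $\|I-N'Z\|_c\le\omega/8$, then $\|(I-NZ)^k\|_c\le2(1-\omega/2)^k$.*

*Proof* Put $d=c-a$ and $\psi=K+N^{-1}d$. Then $K\le\psi\le2K$ and $N\psi\ge d$. Define the inner product $\langle r,r'\rangle=\pi^{\mathrm T}\big(rr'/(\psi d)\big)$, with norm $\|\cdot\|_*$. Since $Kc/2\le\psi d\le2Kc$, the matrix norms induced by $\|\cdot\|_*$ and $\|\cdot\|_c$ differ by a factor of at most $2$.

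Let $T=\operatorname{diag}(d)N^{-1}$, so that $N'=(I+T)N$. For $r=Ng$, inequality (12) and $\pi^{\mathrm T}N\ge0$ give

$$\langle r,Tr\rangle=\pi^{\mathrm T}\big((g/\psi)Ng\big)\ge\tfrac12\pi^{\mathrm T}(dg^2/\psi^2)\ge\frac1{4K}\|Tr\|_*^2. \tag{16}$$

We have $I-\omega N'N^{-1}=(1-\omega)I-\omega T$ and $(1-\omega)/(4K)=\omega$. Hence

$$\|(1-\omega)r-\omega Tr\|_*^2\le(1-\omega)^2\|r\|_*^2-\omega^2\|Tr\|_*^2,$$

which proves part 1.

By (16) we also have $\|(I+T)r\|_*\|Tr\|_*\ge(1+\frac1{4K})\|Tr\|_*^2$. Thus $X=I-NN'^{-1}=T(I+T)^{-1}$ satisfies $\|X\|_*\le1-\omega$. Since $I-NZ=X+(I-X)(I-N'Z)$,

$$\|I-NZ\|_*\le1-\omega+2\cdot2\cdot\omega/8=1-\omega/2 .$$

This proves part 2. ∎

**Lemma 6** *Let (6) hold. Then $\|I-(M+\hat v)Y\|_{\hat v}\le\frac12$ for every admissible $\pi$.*

*Proof* Given $r$, put $r_j=\mathbf 1_{\mathcal I_j}r$, $g_j=Z_jr_j$ and $\rho_j=r_j-(M+v_j)g_j$. Since $v_j=\hat v$ on $\Omega_j\supseteq\mathcal I_j$,

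$$\|r_j\|_{v_j}=\|r_j\|_{\hat v},\qquad\sum_j\|r_j\|_{\hat v}^2=\|r\|_{\hat v}^2 .$$

By Lemma 3, part 1 of Lemma 5 applies with $a=\alpha_j\mathbf 1$ and $c=v_j$. With (5) and the choice of $k_1$, it gives $\|\rho_j\|_{v_j}\le\|r_j\|_{\hat v}/(4J)$.

Put $t_j=M(\chi_jg_j)-\chi_jMg_j$. From $\chi_j\hat v=\chi_jv_j$ and $\chi_jr_j=r_j$ we obtain

$$r-(M+\hat v)Yr=\sum_j\chi_j\rho_j-\sum_jt_j. \tag{17}$$

Because $\|\chi_j\rho_j\|_{\hat v}\le\|\rho_j\|_{v_j}$, the first sum has norm at most $\|r\|_{\hat v}/4$.

For the second sum, let $\mathcal E_j=v_jg_j^2+\frac12\Gamma(g_j)$. By (4), admissibility and the Cauchy–Schwarz inequality,

$$\pi^{\mathrm T}\mathcal E_j\le\pi^{\mathrm T}\big(g_j\,(M+v_j)g_j\big)\le(\pi^{\mathrm T}\mathcal E_j)^{1/2}\|r_j-\rho_j\|_{v_j}.$$

Therefore $\sum_j\pi^{\mathrm T}\mathcal E_j\le\frac{25}{16}\|r\|_{\hat v}^2$. By (11), Lemma 2 and $v_j\ge\beta q_j$,

$$|t_j|\le200q_j|g_j|+20\sqrt{q_j\Gamma(g_j)}\le\Big(\frac{200^2q_j^2}{v_j}+800q_j\Big)^{1/2}\mathcal E_j^{1/2}\le(801\,q_j\mathcal E_j)^{1/2}.$$

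Summing over $j$ and using the Cauchy–Schwarz inequality once more, we get $(\sum_jt_j)^2\le801(\hat v/\beta)\sum_j\mathcal E_j$. Hence

$$\Big\|\sum_jt_j\Big\|_{\hat v}^2\le\frac{801}{\beta}\cdot\frac{25}{16}\|r\|_{\hat v}^2\le\frac1{16}\|r\|_{\hat v}^2,$$

and the lemma follows from (17). ∎

We can now state the result for linear systems.

**Theorem 1** *Let $M$ be normalized, $v\ge0$, $J\ge1$, $\|M+v\|\le2^J+1$ and $0<\delta<1$. For every $f$, Algorithms 2 and 1 return a vector $g$ with $\|f-(M+v)g\|\le\delta\|f\|$. They use only the shifts $\alpha_1,\dots,\alpha_J$, and their cost is*

$$O\big(J^3\log^2(2J)\,(J^2+\log(1/\delta))\big).$$

*Proof* Suppose first that profiles are given. Lemma 6 and (5) show that $\|I-(M+\hat v)\widehat Z\|_{\hat v}\le2^{-k_2}\le\omega/8$. By Lemma 3, part 2 of Lemma 5 applies with $a=v$ and $c=\hat v$, for every admissible $\pi$. Lemma 4 then gives

$$\|(I-H\widehat Z)^{k}\|\le2(1-\omega/2)^k(2^{J+1}\cdot2^JK)^{1/2}\le2^JK(1-\omega/2)^k .$$

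For $k=k_3$ this is at most $\delta$. The cost of Algorithm 1 is

$$O(k_3k_2Jk_1)=O\big(J^3\log^2(2J)\,(J+\log(1/\delta))\big).$$

It remains to show that Algorithm 2 produces profiles. At stage $k$, a residual of norm at most $\delta_0$ gives $1-2\delta_0\le(H+\alpha_k)u_k\le1$, which is (6) for $j=k$. For $k=J$, the matrix $I-H^{[J]}/2$ is nonnegative with row sums at most $\frac12$, so this residual is attained. For $k<J$, induction and (7) show that $2^ku_{k+1},\dots,2^ku_J$ are profiles of $H^{[k]}$, and the first part of the proof applies. By (7), no other shifts occur. Each of the $J$ stages costs $O(J^4\log^2(2J))$. ∎

One more lemma is needed for the GAVE.

**Lemma 7** *Let $M$ be normalized with $\|M\|\le\kappa$, and let $\Phi(x)$ be the left side of (8). Then $\Phi$ is a bijection of $\mathbb R^n$, and*

$$\|x-x'\|\le(\kappa+2)\|\Phi(x)-\Phi(x')\|,\qquad\|E_+x_++E_-x_-\|\le(\kappa+1)\|\Phi(x)\|.$$

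*Proof* Write $h=\Phi(x)-\Phi(x')=M\zeta+\eta$, where $\zeta$ and $\eta$ are the increments of $D_+x_++D_-x_-$ and $E_+x_++E_-x_-$. Then $\zeta\eta\ge0$ and $|x-x'|\le|\zeta|+|\eta|$. Looking at an index where $|\zeta|$ is largest gives $\|\zeta\|\le\|h\|$, and hence $\|\eta\|\le(\kappa+1)\|h\|$. Both inequalities follow, the second by taking $x'=0$. The range of $\Phi$ is closed by the first inequality and open by invariance of domain. ∎

**Theorem 2** *Let $M$ be a nonsingular M-matrix with $\|M\|,\|M^{-1}\|\le\kappa$, where $\kappa\ge2$ is given, and let $A,B$ satisfy (3). Let $0<\varepsilon\le\frac12$ and $\ell=\log_2(\kappa/\varepsilon)$. Then the GAVE (1) has a unique solution $x^*$, and Algorithm 3, applied after a diagonal scaling, yields a vector $x$ with*

$$\|x-x^*\|\le\varepsilon\|b\|$$

*at cost $O(\ell^7\log^2\ell)$. It uses $O(\ell)$ distinct shifts, which depend only on $\kappa$ and $\varepsilon$.*

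*Proof* In Steps 1–3, $M$ is normalized and $\|b\|=1$.

*Step 1: the perturbed equation.* By Lemma 7, (8) has a unique solution $x^*$. So does the equation with $\widetilde D_\pm$ in place of $D_\pm$. Call its solution $\tilde x$, and let $\tilde z$ be the corresponding solution of (9). The residual of $x^*$ in the perturbed equation is $M(E_+x^*_++E_-x^*_-)/\lambda$. By Lemma 7,

$$\|\tilde x-x^*\|\le(\kappa+2)\kappa(\kappa+1)/\lambda\le\varepsilon/2.$$

Since $\widetilde D_\pm\ge I/\lambda$, the map from $z$ to $x$ has Lipschitz constant at most $\lambda$. It therefore suffices to prove that $\|z-\tilde z\|\le\varepsilon/(2\lambda)$ at termination.

*Step 2: the smoothing path.* We have $0<S''\le S'\le1$ and $S(0)\le1/(100\lambda)$. Therefore

$$0\le\phi_\tau'\le2\lambda,\qquad|\phi_\tau''|\le\phi_\tau'/\tau,\qquad|\phi_\tau(0)|\le\tau/100. \tag{18}$$

Let $Q(t)=S(t)-tS'(t)$. Convexity gives $Q(t)\le S(0)$, and $S(t)\ge(t-\sigma)_+\ge(t-\sigma)S'(t)$ gives $Q(t)\ge-\sigma S'(t)$. Since $\partial_\tau\phi_\tau(z)=a_+Q(z/\tau)-a_-Q(-z/\tau)$,

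$$|\partial_\tau\phi_\tau|\le\sigma(1+\phi_\tau'). \tag{19}$$

The map $z\mapsto z-(Mz+\phi_\tau(z)-b)/(3\lambda)$ has a nonnegative Jacobian with row sums at most $1-1/(3\lambda)$. So $Mz+\phi_\tau(z)=b$ has a unique solution $z_\tau$. By the implicit function theorem, (10) and (19),

$$\|dz_\tau/d\tau\|=\|(M+\phi_\tau')^{-1}\partial_\tau\phi_\tau\|\le\sigma .$$

As $\tau\to0$, $\phi_\tau$ converges uniformly to the nonlinear term of (9). Hence $z_\tau\to\tilde z$ and $\|z_\tau-\tilde z\|\le\sigma\tau$. The mean value theorem and (10) also give $\|z_\tau\|\le\|b-\phi_\tau(0)\|\le1+\tau/100$.

*Step 3: following the path.* We claim that $\|z-z_\tau\|\le\tau/4$ throughout Algorithm 3. This holds for $z=0$ and $\tau=10$. Assume it at the start of a pass, and put $h=z_\tau-z$. Then

$$f=Mh+\phi_\tau(z_\tau)-\phi_\tau(z)=(M+v)h+\rho,$$

where (18) implies $|\rho|\le(e^{1/4}-\frac54)\tau v\le\tau v/25$. Also $\|f\|\le(\kappa+2\lambda)\tau/4\le\lambda\tau$ and $\|M+v\|\le3\lambda\le2^J$. By Theorem 1, $g$ has residual at most $\tau/25$, so (10) gives $\|g-h\|\le2\tau/25$.

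Let $\tau'$ be the next value of $\tau$. Then $\tau'\ge0.9\tau$ and $\|z_{\tau'}-z_\tau\|\le\tau/10$. Hence $\|z+g-z_{\tau'}\|\le0.18\tau\le\tau'/4$, which proves the claim.

At termination, $\|z-\tilde z\|\le2\sigma\tau\le\varepsilon/(2\lambda)$. There are $O(\sigma\log(\lambda\sigma/\varepsilon))=O(\ell^2)$ passes, and each costs $O(\ell^5\log^2\ell)$ by Theorem 1.

*Step 4: general $M$.* Compute $\nu=M^{-1}\mathbf 1$ and put $W=\operatorname{diag}(\nu)$. Since $M_{ii}\nu_i\ge1$, we have $1/\kappa\le\nu\le\kappa$. Substitute $x=Wx'$ in (8) and multiply by $\kappa W^{-1}$. The result has the same form, with data

$$M'=\kappa W^{-1}MW,\qquad D_\pm,\qquad\kappa E_\pm,\qquad b'=\kappa W^{-1}b.$$

Here $M'\mathbf 1=\kappa/\nu\ge1$, $\|M'\|\le2\max_iM'_{ii}\le2\kappa^2$ and $\|b'\|\le\kappa^2\|b\|$. Apply Steps 1–3 with $2\kappa^2$ and $\varepsilon/\kappa^3$ in place of $\kappa$ and $\varepsilon$. A solve with $M'+\alpha_j$ is a diagonally scaled solve with $M+\alpha_j/\kappa$. ∎

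Recall that $M$ is an $H_+$-matrix if its diagonal is positive and its comparison matrix $\langle M\rangle$ is a nonsingular M-matrix. Here $\langle M\rangle$ is obtained by replacing each off-diagonal entry $M_{ik}$ by $-|M_{ik}|$.

**Corollary 1** *Let $A,B$ satisfy (3) with an $H_+$-matrix $M$ such that $\|M\|,\|\langle M\rangle^{-1}\|\le\kappa$. Then (1) is uniquely solvable, and the accuracy and cost bounds of Theorem 2 are attained by a method that makes calls to both $M$ and $\langle M\rangle$.*

*Proof* We use Gremban's doubling [22]. The matrix

$$\mathcal M=\frac12\begin{pmatrix}\langle M\rangle+M&\langle M\rangle-M\\ \langle M\rangle-M&\langle M\rangle+M\end{pmatrix}$$

has nonpositive off-diagonal entries. It acts as $\langle M\rangle$ on vectors $(y,y)$ and as $M$ on vectors $(y,-y)$. Taking $y=\langle M\rangle^{-1}\mathbf 1$ shows that it is a nonsingular M-matrix with $\|\mathcal M^{-1}\|\le\kappa$. Also $\|\mathcal M\|=\|M\|$, and a call to $\mathcal M$ amounts to one call to each of $M$ and $\langle M\rangle$.

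Apply Theorem 2 to $\mathcal M$, $\operatorname{diag}(D_\pm,D_\mp)$, $\operatorname{diag}(E_\pm,E_\mp)$ and the right-hand side $(b,-b)$. If $(x,x')$ solves this equation, then so does $(-x',-x)$. Its unique solution therefore has the form $(x^*,-x^*)$. Finally, $(x,-x)$ solves it exactly when $x$ solves (8). ∎

The method (2) needs only one factorization. The next result bounds the cost when the number of factorizations is limited.

**Corollary 2** *In Theorem 2, assume in addition that $M\mathbf 1\ge\mathbf 1$, and let $p\ge1$ be an integer. The same accuracy is attained with at most $p$ distinct shifts at cost $\kappa^{1/(2p+1)}\ell^{O(1)}$.*

*Proof* Let $\theta$ be the least power of two with $\theta^{2p+1}\ge\kappa$, and take the shifts $\gamma_i=\theta^{2i-1}-1$ for $i=1,\dots,p$. We first approximate $(M+\alpha)^{-1}$, for $\alpha=\alpha_j$, by $\mathcal R_k(M+\alpha,Z)$ with a suitable $Z$.

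If $1+\alpha\ge\theta^{2p}$, take $Z=I/(\kappa+\alpha)$. Then $\|I-(M+\alpha)Z\|\le1-1/(1+\theta)$. Otherwise, choose $\gamma=\gamma_i$ with $\theta^{-1}\le(1+\alpha)/(1+\gamma)\le\theta$.

- If $\alpha\le\gamma$, take $Z=(M+\gamma)^{-1}$. Then $\|I-(M+\alpha)Z\|\le(\gamma-\alpha)/(1+\gamma)\le1-1/\theta$.
- If $\alpha>\gamma$, then $\alpha\ge2\gamma$, because $1+\alpha$ and $1+\gamma$ are powers of two. Take $Z=(M+\gamma)^{-1}/(1+4\theta)$. Lemma 5 with $a=\gamma\mathbf 1$, $c=\alpha\mathbf 1$ and $K=\theta$, followed by Lemma 4, gives $\|(I-(M+\alpha)Z)^k\|\le2\sqrt\kappa\,(1-\frac1{1+4\theta})^k$.

In every case we obtain a linear map within $\eta\le\frac12$ of $(M+\alpha)^{-1}$ at cost $O(\theta\log(\kappa/\eta))$.

Now run each instance of Algorithm 1 with half its tolerance and with these approximate solves. After its steps 1 and 2, such a run consists of $t=\ell^{O(1)}$ linear operations. Each adds two earlier vectors or multiplies one by a matrix of norm at most $\Lambda=2^{O(\ell)}$, and each matrix is perturbed by at most $\Lambda\eta$. By induction on the operations, the output changes by at most $t(2\Lambda)^t\eta\|f\|$. So a choice of $\eta$ with $\log(1/\eta)=\ell^{O(1)}$ makes every run meet its original tolerance. This is the only property of Algorithm 1 used in the analysis of Algorithms 2 and 3. ∎

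Positive definite matrices form the other standard class in the convergence theory of splitting methods for LCPs [4]. For them, additional shifts cannot improve the worst-case factor of [11]. The proof adapts the resisting oracle argument of Nemirovsky and Yudin [23].

**Theorem 3** *Let $\kappa\ge4$, $k\ge1$ and $n=4k+8$. Consider any deterministic algorithm that receives $b$ and accesses $M$ through at most $k$ calls, with adaptively chosen vectors and shifts and unlimited other computation. There are a symmetric $M\in\mathbb R^{n\times n}$ with spectrum in $[1,\kappa]$ and a vector $b\neq0$ such that, for $A=M+I$ and $B=M-I$, its output $x$ satisfies*

$$\|x-x^*\|\ge\frac{\varrho^{\,k+1}}{6\kappa(k+2)^{3/2}}\|b\|,\qquad\varrho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}. \tag{20}$$

*In particular, guaranteeing error $\varepsilon\|b\|$ with $\varepsilon\le\kappa^{-4}$ requires $k+2\ge\frac1{20}\sqrt\kappa\ln(1/\varepsilon)$.*

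*Proof* Put $d=k+2$, and split the indices into two halves of size $2d$, with indicator vectors $\mathbf 1'$ and $\mathbf 1''$. We shall choose orthonormal vectors $y_1,\dots,y_d$ supported in the first half and $y_1',\dots,y_d'$ supported in the second, all orthogonal to $\mathbf 1'$ and $\mathbf 1''$. The vectors

$$g_i=\tfrac12(y_i-y_{i+1}+y_i'+y_{i+1}'),\qquad i=1,\dots,d-1,$$

are then orthonormal. Let

$$\Pi=\sum_ig_ig_i^{\mathrm T},\qquad M=I+(\kappa-1)\Pi,\qquad b=2(y_1-\kappa\mathbf 1'+\kappa\mathbf 1'').$$

Since $\Pi$ is a projector, the answer to any call on a vector $f$ is determined by $f$, the shift and $\Pi f$.

Fix $y_1,y_1'$ at the start. Let $f_1,\dots,f_k$ be the queried vectors, and let $f_{k+1}=x$. When $f_i$ is presented, choose $y_{i+1},y_{i+1}'$ orthogonal also to $f_1,\dots,f_i$. This imposes at most $2d-1$ conditions in each half. Then $\Pi f_i=\sum_{j\le i}g_jg_j^{\mathrm T}f_i$ involves only vectors already chosen, so all answers are consistent with the final $M$. Moreover, $y_d^{\mathrm T}x=0$.

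Let $\xi$ be the vector supported in the first half for which $M\xi=y_1+h$ with $h$ supported in the second half. Then $\|\xi\|_2\le1$ and $\|h\|_2\le\kappa$. The GAVE reads $2x_++2Mx_-=b$. Its solution is unique because $M$ is positive definite [3], and it equals

$$x^*=(\xi-\kappa\mathbf 1')+(\kappa\mathbf 1''-h).$$

The first diagonal block of $M$ is $I+\frac{\kappa-1}4\sum_i(y_i-y_{i+1})(y_i-y_{i+1})^{\mathrm T}$. Solving the resulting tridiagonal system gives $\xi=\sum_ic_iy_i$, where $c_i$ is proportional to $\cosh\big((d+\frac12-i)\ln\varrho\big)$ and $\sum_ic_i=1$. Hence $c_d\ge\varrho^{d-1}c_1\ge\varrho^{d-1}/d$. Now (20) follows from

$$c_d=y_d^{\mathrm T}(x^*-x)\le\sqrt{2d}\,\|x^*-x\|,\qquad\|b\|\le4\kappa.$$

For the last assertion, put $t=d/\sqrt\kappa$. Since $\varrho\ge e^{-3/\sqrt\kappa}$ and $t^{3/2}\le e^t$, inequality (20) gives $\ln(1/\varepsilon)\le4t+\ln(6\kappa^{7/4})\le4t+\frac45\ln(1/\varepsilon)$. ∎

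These matrices satisfy $\|M\|,\|M^{-1}\|\le\sqrt{4k+8}\,\kappa$. So the gap between Theorems 2 and 3 is not caused by the choice of norm.

## 4 Examples

This section gives consequences of Theorem 2 for problems whose shifted systems can be solved by the fast Fourier transform (FFT). No numerical experiments are reported.

**Corollary 3** *Let $C$ be a multilevel circulant matrix of order $n_C\ge2$ with nonpositive off-diagonal entries, row sums at least $1/\kappa$, and $\|C\|\le\kappa$. Let $M$ be any principal submatrix of $C$, and let $A,B$ satisfy (3). With $\kappa,\varepsilon,\ell$ as in Theorem 2, the GAVE (1) can be solved to error $\varepsilon\|b\|$ deterministically, with $O(n_C\log n_C\cdot\ell^7\log^2\ell)$ operations and parallel depth $O(\log n_C\cdot\ell^7\log^2\ell)$.*

*Proof* On the deleted indices, extend the diagonals of $D_\pm$ by $0$, those of $E_\pm$ by $1$, and $b$ by $0$. In (8) with $C$ in place of $M$, the vector multiplied by $C$ vanishes on those indices. The remaining rows are therefore exactly the original equation. Since $\|C^{-1}\|\le\kappa$, Theorem 2 applies, and each call costs $O(1)$ FFTs. ∎

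**Example 1** The test matrices of [8] are $M=\widehat M+\mu I$, where $\widehat M$ has a five-point stencil with center $4$. Its neighbor weights in each direction are $(-1,-1)$ in the first example and $(-1.5,-0.5)$ in the second. For $\mu>0$, both are principal submatrices of two-level circulants with row sums $\mu$ and $n_C=O(n)$. Corollary 3 applies with $\kappa=\max(8+\mu,1/\mu)$. As $\mu\to0$, the number of FFTs grows only polylogarithmically in $1/\mu$. The bound is uniform in $n$, in $b$ and in the sign pattern of the solution, and it remains valid on any subset of the grid.

**Example 2** Let $T$ be a Toeplitz matrix with entries $t_{i-k}$, where $t_k\le0$ for $k\ne0$ and $\sum_kt_k=r>0$. Such matrices come from monotone discretizations of discounted convection, diffusion and jump operators, and they may be dense and nonsymmetric. The backward Euler scheme for the associated obstacle problem, as used in American option pricing, is

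$$\min\Big\{z^{(i)},\ \frac{z^{(i)}-z^{(i-1)}}{\Delta t}+Tz^{(i)}+q^{(i)}\Big\}=0,\qquad i=1,\dots,n_t,$$

with $z^{(0)}$ given. All time steps together form one LCP, of order $n$ say. Its matrix is block lower bidiagonal, so for $n_t\ge2$ no diagonal scaling makes it symmetric. It is a principal submatrix of a two-level circulant with $n_C\le4n$, and Corollary 3 applies with $\kappa=\max(2,\,1/r,\,2t_0+2/\Delta t)$. If $\kappa$ and $1/\varepsilon$ are polynomially bounded in $n$, all time steps are computed together in nearly linear work and polylogarithmic depth.

## 5 Conclusion

For GAVEs of the form (3) with a nonsingular M-matrix, symmetric or not, polylogarithmically many products and scalar-shifted solves suffice, independently of the dimension. The shifts need no tuning: a fixed, essentially geometric sequence works, provided that each component of the residual is assigned its own shift. For general positive definite matrices, no deterministic choice of shifts removes the factor $\sqrt\kappa$.

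The exponent $7$ and the constants in Algorithm 1 are too large for the method to be recommended in its present form, and we have not analyzed rounding errors. We also do not know whether the exponent $1/(2p+1)$ in Corollary 2 is optimal, or whether Corollary 1 holds without calls to the comparison matrix.
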